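# THE SQP METHOD FOR MIXED-CONSTRAINED ELLIPTIC OPTIMAL CONTROL PROBLEMS IN THE EIGENVALUE CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quadratic convergence theorem of Griesse, Metla and Rösch for the SQP method requires a certain Robin operator to be invertible. We show that this hypothesis can be dropped unless some constraint is active at almost every boundary point. We then treat a single, everywhere active constraint for which the operator has a one-dimensional kernel. Given a Slater point, a uniformly positive multiplier, and the strong second-order condition for all multipliers, the unmodified method converges locally, with a multi-step superlinear primal rate. Under two further nondegeneracy conditions, its exact order depends on the space dimension. If the constraint is uniformly convex in the control, the order is $5/3$ in two dimensions and $3/2$ in three, for nearby starting points in an open dense set of directions. If the control enters the constraint additively, an open set of starting points yields the orders $(3+\sqrt{57})/6$ and $(1+\sqrt5)/2$.

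## 1. INTRODUCTION

Our subject is the boundary control problem

$$\text{Minimize } J(y,u)=\int_\Omega\phi(\xi,y)\,d\xi+\int_\Gamma\psi(\xi,y,u)\,ds \tag{P}$$

over $u\in L^\infty(\Gamma)$, with the state equation

$$Ay+d(\xi,y)=f\ \text{ in }\Omega,\qquad \partial_ny+b(\xi,y)=u\ \text{ on }\Gamma \tag{1.1}$$

and the mixed constraints

$$g_i(\xi,y,u)\le0\ \text{ a.e. on }\Gamma,\quad i=1,\dots,s. \tag{1.2}$$

Griesse, Metla and Rösch [4] proved that sequential quadratic programming (SQP) converges quadratically for (P). They assume that zero is not an eigenvalue of the Robin operator obtained by substituting the nearly active linearized constraints into the state equation. According to [4, Remark 3.6], the eigenvalue case can be avoided by choosing the nearly active sets appropriately. We ask when this case is really harmless, and what the method does otherwise.

Section 2 fixes the setting. In Section 3 we remove the eigenvalue assumption whenever the inactive set has positive measure. Section 4 proves local convergence at a simple eigenvalue, under Assumptions (B1)–(B3). With the additional Assumption (B4), Section 5 gives the following exact Q-orders for $\Omega\subset\mathbb R^N$.

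| constraint | starting points | $N=2$ | $N=3$ |
|---|---|---|---|
| $g_{uu}$ uniformly positive at the solution | nearby, in an open dense set of directions | $5/3$ | $3/2$ |
| $g=u+g_0(\xi,y)$ | an open set accumulating at a solution | $(3+\sqrt{57})/6$ | $(1+\sqrt5)/2$ |

Section 6 realizes all four orders in convex problems with analytic data. Multiple eigenvalues are not treated.

Earlier results are of two kinds. The first kind rests on regularity of the optimality system and thus on unique multipliers. This includes the approach of [1, 4] through strong regularity [8], the finite-dimensional theorem of Bonnans [2], and the result of Casas and Mateos [3] for box constraints. The second kind allows nonunique multipliers but changes the subproblem. Wright [12] observed that the basic method may then slow down, and introduced stabilized SQP; see also [5]. Uihlein and Wollner [10] extended that method to Hilbert space problems with a Fredholm constraint derivative and a finitely generated cone. We are not aware of an earlier determination of the order of the unmodified method for a PDE-constrained problem with nonunique multipliers.

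Our main contribution is the analysis of a concentration effect, which can be described informally as follows. The multipliers form a segment, and the iteration halves the curvature of the Lagrangian until it reaches an endpoint. This halving is the mechanism behind the attraction to critical multipliers studied by Izmailov and Solodov [6]. At the endpoint the multiplier has isolated zeros, and the slack of each subproblem concentrates there. A bump of height $h$ has mass $h^{(N+1)/2}$, and the Fredholm alternative prescribes the mass. This is how the dimension enters the order.

The proofs combine a Lyapunov–Schmidt decomposition with a variant of the projection formula in [4, Lemma 4.7]. Measure conditions like the one in (B4) are familiar from Ulbrich's rate estimates for semismooth Newton methods [11].

## 2. PROBLEM SETTING

Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be bounded, open and connected, with $C^{1,1}$ boundary $\Gamma$. We number the hypotheses (A1)–(A7) as in [4].

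**Assumption.**

- **(A1)** $A$ is induced by a coercive form $(A_0\nabla y,\nabla v)_\Omega+(a_0y,v)_\Omega$ on $H^1(\Omega)$. The matrix $A_0$ is symmetric, Lipschitz and uniformly positive definite, $a_0\in L^\infty(\Omega)$, and $f\in L^N(\Omega)$.
- **(A2)** The functions $d,b$ are measurable in $\xi$ and $C^2$ in $y$. Uniformly in $\xi$, their derivatives of order $0,1,2$ are locally bounded and locally Lipschitz. Moreover, $d_y,b_y\ge0$.
- **(A3)** The functions $\phi,\psi,g_i$ have the same smoothness in $(y,u)$.
- **(A4)** $\psi_{uu}\ge m$ and $g_{i,u}\ge m$ for some $m>0$.

Let $\nu$ be the sum of volume measure on $\Omega$ and surface measure on $\Gamma$. We write $\|\cdot\|_q$ for the norm of $L^q=L^q(\nu)$ and $\langle\cdot,\cdot\rangle$ for the corresponding pairing. Functions in $H^1(\Omega)$ carry their traces, and functions on $\Gamma$ are extended by zero. We let $d$ stand for $b$ on $\Gamma$, so that (1.1) reads $Ay+d(y)=f+u$ in $H^1(\Omega)^*$. The space $H^1(\Omega)$ embeds into $L^4$, and compactly into $L^2$.

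We use two known facts.

**Lemma 2.1.** *Let $V\in L^\infty$, and let $y\in H^1(\Omega)$ solve $(A+V)y=F$.*

(i) *For $q>2$ we have $\|y\|_\infty\le C_q(\|F\|_q+\|y\|_{H^1})$; see [9, Section 4.2].*

(ii) *If $F=0$ and $y\ne0$, then $\{y=0\}\cap\Gamma$ has Hausdorff dimension at most $N-2$, and hence surface measure zero; see Li [7, Theorem 1.1].*

## 3. OPTIMALITY CONDITIONS AND THE EIGENVALUE CASE

For $x=(y,u)$, $\ell=(p,\mu_1,\dots,\mu_s)$ and $w=(x,\ell)$, set

$$G(x)=\big(Ay+d(y)-f-u,\ g_1(x),\dots,g_s(x)\big),\qquad \mathcal L(w)=J(x)+\langle\ell,G(x)\rangle.$$

Fix $\bar p\in(N,\infty)$. The space $W$ consists of all $w$ with $y,p\in W^{1,\bar p}(\Omega)$ and $u,\mu_i\in L^\infty(\Gamma)$. Let $x^*$ be a local solution of (P), and let $w^*=(x^*,\ell^*)\in W$ satisfy

$$\mathcal L_x(w^*)=0,\qquad 0\le\mu_i^*\perp g_i(x^*)\le0. \tag{3.1}$$

An **SQP step** from $\tilde w$ minimizes

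$$J'(\tilde x)(x-\tilde x)+\tfrac12\mathcal L_{xx}(\tilde w)(x-\tilde x,x-\tilde x) \tag{QP}$$

subject to the linearizations of (1.1) and (1.2) at $\tilde x$. It returns the minimizer together with any associated multiplier $\ell$.

Given levels $\sigma_i>0$, define

$$S_i=\{\xi\in\Gamma:g_i(x^*)\ge-\sigma_i\},\qquad T=A+d_y(y^*)+\sum_i\chi_{S_i}\frac{g_{i,y}(x^*)}{g_{i,u}(x^*)}.$$

The operator $T:H^1(\Omega)\to H^1(\Omega)^*$ is symmetric and Fredholm of index zero. Let $Z$ be the space of bounded pairs $z=(z_y,z_u)$ with $(A+d_y(y^*))z_y=z_u$.

**Assumption.**

- **(A5)** Some $\hat z\in Z$ makes all $g_i(x^*)+g_{i,x}(x^*)\hat z$ uniformly negative.
- **(A6a)** The sets $S_i$ are pairwise disjoint.
- **(A6b)** $T$ is injective.
- **(A7)** $\mathcal L_{xx}(w^*)(z,z)\ge\alpha\|z\|_2^2$ on $Z$, for some $\alpha>0$.

Condition (A7) implies $\mathcal L_{uu}(w^*)\ge\alpha$ a.e. on $\Gamma$ [4, Lemma 3.10].

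**Theorem 3.1** ([4, Theorem 4.9 and Corollary 4.10]). *Under (A1)–(A7), the SQP method is well defined for starting points near $w^*$ in $W$, and $\|w^{k+1}-w^*\|_W\le C\|w^k-w^*\|_W^2$.*

**Theorem 3.2.** *If $\{\max_ig_i(x^*)<0\}$ has positive surface measure, then Theorem 3.1 holds without (A5) and (A6b).*

*Proof.* After decreasing the levels, $O=\Gamma\setminus\bigcup_iS_i$ has positive measure. We claim that $T+\vartheta\chi_O$ is injective for small $\vartheta\ne0$. Otherwise $(T+\vartheta_j\chi_O)p_j=0$ with $\|p_j\|_2=1$ and $0\ne\vartheta_j\to0$. The $p_j$ are bounded in $H^1(\Omega)$, so a subsequence converges in $L^2$ to a nonzero $p\in\ker T$. Testing with $p$ gives $\int_Op_jp\,ds=0$. Hence $p=0$ on $O$, contrary to Lemma 2.1(ii).

Fix such a $\vartheta$ and add the constraint

$$g_{s+1}=(u-u^*)+\vartheta(y-y^*)-2+\chi_O\le0$$

with $\sigma_{s+1}=1$. Then $S_{s+1}=O$, and the enlarged problem satisfies (A6a), (A6b) and (A7). By (A6b) there is $\hat z\in Z$ with

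$$\hat z_u=-\sum_{i\le s+1}\chi_{S_i}\frac{1+g_{i,y}(x^*)\hat z_y}{g_{i,u}(x^*)}.$$

Thus $g_{i,x}(x^*)\hat z=-1$ on $S_i$, and a small multiple of $\hat z$ satisfies (A5). Theorem 3.1 applies to the enlarged problem. The new constraint is affine and inactive near $x^*$, so it does not alter the iterates. ∎

Now suppose that the inactive set is null. Under (A6a), the $S_i$ are then the active sets up to null sets, and no choice of levels changes $T$. If $T$ is injective, the construction above again gives (A5). The remaining possibility is that $T$ is singular.

By (A6a), only one constraint is nearly active at each point, and we take $s=1$ from now on. Dividing $g$ by the function $g_u(x^*)$ merely rescales the multipliers in the iteration. We therefore assume $g_u(x^*)=1$ and write $\gamma=g_y(x^*)$.

**Assumption.** In addition to (A1)–(A4):

- **(B1)** $g(x^*)=0$ a.e. on $\Gamma$, and $\operatorname{ess\,inf}_\Gamma\mu^*>0$.
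- **(B2)** $\ker T=\mathbb R\Phi$ with $\|\Phi\|_2=1$, and (A5) holds.
- **(B3)** (A7) holds for every multiplier associated with $x^*$.

The kernels of $G'(x^*)$ and of its adjoint are spanned by

$$\zeta=(\Phi,-\gamma\Phi)\qquad\text{and}\qquad\eta=(\Phi,\Phi|_\Gamma),$$

respectively.

**Lemma 3.3.** *Given (B1) and $\ker T=\mathbb R\Phi$, condition (A5) holds if and only if $\Phi$ changes sign on $\Gamma$. In that case the multipliers at $x^*$ are*

$$\ell_\tau=(p_\tau,\mu_\tau)=\ell^*+\tau\eta,\qquad \tau\in I=[\tau_-,\tau_+],$$

*where $-\infty<\tau_-<0<\tau_+<\infty$.*

*Proof.* The trace of $\Phi$ is nonzero, since $A+d_y(y^*)$ is coercive. By the Fredholm alternative, $g_x(x^*)Z$ consists of the bounded functions on $\Gamma$ orthogonal to $\Phi$. This space contains a uniformly negative function exactly when $\Phi$ changes sign. The solutions of $\mathcal L_x(x^*,\ell)=0$ are the $\ell_\tau$, and $I$ is determined by $\mu^*+\tau\Phi\ge0$. ∎

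Write $H_\tau=\mathcal L_{xx}(x^*,\ell_\tau)=H_0+\tau B$, where

$$B(z,z)=\int\Phi\,\big(d_{yy}(y^*)z_y^2+g_{xx}(x^*)(z,z)\big)\,d\nu .$$

We identify these forms with their bounded coefficient matrices. Choose the sign of $\Phi$ so that $B_0:=B(\zeta,\zeta)\ge0$, and set

$$Q(\tau)=H_\tau(\zeta,\zeta)=Q(0)+\tau B_0,\qquad Q_\pm=Q(\tau_\pm).$$

Since $H_\tau$ is affine in $\tau$, (B3) holds with a single $\alpha$ on $I$. In particular, $0<Q_-\le Q_+$.

**Lemma 3.4.** *Let $RF$ be the solution $y\perp\Phi$ of $Ty=F-\langle F,\Phi\rangle\Phi$. Then $R$ is bounded from $L^3$ to $L^\infty$, from $L^1$ to $L^1$, and from $L^q$ to $L^2$ for every $q>1$.*

*Proof.* The Fredholm alternative and Lemma 2.1(i) give $R:L^q\to L^\infty$ for all $q>2$. By symmetry, $R:L^1\to L^{q'}$. Interpolating these two bounds, with $q$ close to $2$, gives the last assertion. ∎

## 4. CONVERGENCE ANALYSIS

To a point $w=(x,\ell)$ we attach the quantities

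$$\begin{aligned}
&z=x-x^*, && t=\langle z_y,\Phi\rangle, && E=\|z\|_2,\\
&\tau=\langle p-p^*,\Phi\rangle, && \rho=(\pi,\lambda)=\ell-\ell_\tau, && \sigma=\operatorname{dist}(\tau,I),\\
&\delta=\|z\|_\infty+\|\rho\|_\infty, && \varepsilon=\delta+\sigma.
\end{aligned}$$

Here $\ell_\tau$ is defined for all real $\tau$, and $\pi\perp\Phi$. The number $\varepsilon$ is comparable to the $L^\infty$ distance from $w$ to the solution segment. Tildes and iteration indices on $w$ carry over to all these quantities.

**Theorem 4.1.** *Assume (B1)–(B3), and let $n=2+\lceil\log_2(Q_+/Q_-)\rceil$. If $\varepsilon_0$ is sufficiently small, the SQP method is well defined. For every choice of multipliers in the subproblems, $\varepsilon_k\to0$ and*

$$\|x^{k+n}-x^*\|_2\le c_k\|x^k-x^*\|_2\qquad\text{with }c_k\to0.$$

The proof has three parts.

- We reduce a step to two scalar equations and a projection formula.
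- We show that $Q$ is halved until it reaches $Q_-$.
- We prove that the iterates stay in an $L^\infty$ neighborhood of the solution segment.

The first lemma is proved in Appendix A.

**Lemma 4.2.** *If $\tilde\varepsilon$ is small, (QP) has a unique minimizer. Multipliers exist, and every resulting $w$ belongs to $W$.*

Consider a step $\tilde w\mapsto w$. Let $v$ be the slack of the linearized inequality, so that $0\le v\perp\mu\ge0$, and let $D=|\tau-\tilde\tau|$. The optimality system of (QP) is

$$G(\tilde x)+G'(\tilde x)(z-\tilde z)+(0,v)=0,\qquad \mathcal L_x(\tilde x,\ell)+\mathcal L_{xx}(\tilde w)(z-\tilde z)=0.$$

We expand at $x^*$, using $G(x^*)=0$ and $\mathcal L_x(x^*,\ell_\tau)=0$. This gives

$$G'(x^*)z+(0,v)=r, \tag{4.1}$$

$$G'(x^*)^*\rho+H_{\tilde\tau}z+(\tau-\tilde\tau)B\tilde z=r', \tag{4.2}$$

where, pointwise,

$$\begin{aligned}
r&=G''(x^*)(\tilde z,\tfrac12\tilde z-z)+O\big(|\tilde z|^2(|\tilde z|+|z|)\big),\\
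|r'|&\le C\big(D|\tilde z|^2+|\tilde z||\rho|+(|\tilde z|+|\tilde\rho|)(|\tilde z|+|z|)\big).
\end{aligned} \tag{4.3}$$

Adding the two components of (4.1) yields

$$z-t\zeta+(0,v)=(y^\perp,\ r_2-\gamma y^\perp),\qquad y^\perp=R(r_1+r_2-v). \tag{4.4}$$

Similarly, if we write (4.2) as $G'(x^*)^*\rho=(F_1,F_2)$, then

$$\pi=R(F_1-\gamma F_2),\qquad\lambda=\pi|_\Gamma+F_2. \tag{4.5}$$

Below, $\Lambda$ denotes a generic nondecreasing function with $\Lambda(0+)=0$.

**Lemma 4.3.** *For small $\tilde\varepsilon$,*

$$E^2+\|\rho\|_2^2+\|v\|_1\le C\tilde E^2,\qquad\sigma\le\Lambda(\tilde E), \tag{4.6}$$

$$\langle\Phi,v\rangle=B(\tilde z,\tfrac12\tilde z-z)+O(\tilde\delta\tilde E^2), \tag{4.7}$$

$$Q(\tilde\tau)\,t=(\tilde\tau-\tau)B(\tilde z,\zeta)+O\big(\tilde E(\tilde E+\|\tilde\rho\|_2)\big), \tag{4.8}$$

$$\|z-t\zeta+(0,v)\|_2\le C(\|v\|_{3/2}+\tilde\delta\tilde E). \tag{4.9}$$

*Proof.* From (4.5), after absorbing the term $|\tilde z||\rho|$, we get

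$$\|\rho\|_2\le C\big(E+(D+\tilde\delta)\tilde E\big). \tag{4.10}$$

Since $\mu\ge0$, we have $\|\min(\mu_\tau,0)\|_2\le\|\rho\|_2$. The left side is a convex function of $\tau$ that vanishes exactly on $I$. Hence $D\le C(1+\|\rho\|_2)$ and $\sigma\le\Lambda(\|\rho\|_2)$. Together with (4.10), this gives

$$D\le C(1+E),\qquad\|\rho\|_2\le C(E+\tilde E).$$

Testing (4.1) with $\eta$ gives $\langle\Phi,v\rangle=\langle\eta,r\rangle$. Testing (4.2) with $z$ and using $\mu v=0$, we find

$$\begin{aligned}
H_{\tilde\tau}(z,z)+\langle\mu^*,v\rangle&=-\langle\tau\eta+\rho,r\rangle-(\tau-\tilde\tau)B(\tilde z,z)+\langle r',z\rangle\\
&\le C(1+D)\tilde E(\tilde E+E)+C\tilde\delta(\tilde E+E)^2\\
&\le C\tilde E(\tilde E+E)+C\tilde\delta E^2.
\end{aligned}$$

The $L^2$ distance from $z$ to $Z$ is at most $C\|r_1\|_2\le C\tilde\delta(\tilde E+E)$. Thus (B3), (B1) and Young's inequality give (4.6).

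Now (4.7) follows from (4.3), and (4.9) follows from (4.4) and Lemma 3.4. By the same lemma, $\|z-t\zeta\|_1\le C\tilde E^2$. Testing (4.2) with $\zeta$ therefore gives (4.8). ∎

**Lemma 4.4.** *Let $\tilde\varepsilon$ be small, let $H_{uu}\ge\alpha/2$ be the control entry of $H_{\tilde\tau}$, and set*

$$\Xi=|t|+\|v\|_3+D\|\tilde z\|_3+\tilde\delta(\tilde\delta+\delta).$$

*Then $\|z+(0,v)\|_\infty+\|\pi\|_\infty\le C\Xi$, and there is a function $\theta$ such that*

$$H_{uu}v=\max\{0,\theta-\mu_\tau\},\qquad|\theta|\le C(\Xi+D|\Phi||\tilde z|)\quad\text{a.e. on }\Gamma. \tag{4.11}$$

*Moreover,*

$$\delta+\|v\|_\infty\le C(\sigma+D\|\tilde z\|_\infty+\tilde\delta^2). \tag{4.12}$$

*Proof.* Since $D$ is bounded, $\|r\|_\infty+\|r'\|_\infty\le C\tilde\delta(\tilde\delta+\delta)$. The first assertion follows from (4.4), then (4.5), and Lemma 3.4.

Put $\theta=H_{uu}v-\lambda$. The control component of (4.2) reads

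$$\theta=H_{uu}(z_u+v)+H_{uy}z_y-\pi+(\tau-\tilde\tau)\Phi\,g_{ux}(x^*)\tilde z-r_2',$$

which gives the bound on $\theta$. The projection formula follows from $H_{uu}v-\mu=\theta-\mu_\tau$ and complementarity.

Since $\mu_\tau\ge-C\sigma$, we obtain $\delta+\|v\|_\infty\le C(\sigma+\Xi+D\|\tilde z\|_\infty)$. We estimate $t$ by (4.8) and use $\|v\|_3\le\|v\|_1^{1/3}\|v\|_\infty^{2/3}$ with $\|v\|_1\le C\tilde\delta^2$. Young's inequality and absorption give (4.12). ∎

It is convenient to consider sequences of steps with $\tilde\varepsilon\to0$, which we call **families**. The symbols $o$, $O$ and $\asymp$ (bounded above and below by positive multiples) refer to this limit. Error terms in equations for $z$ are measured in $L^2$. A relation that holds in every family starting in a given set holds uniformly on that set for small $\tilde\varepsilon$, because counterexamples would otherwise form a family.

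In every family, (4.6), (4.9), (4.12) and $\|v\|_2^2\le\|v\|_1\|v\|_\infty$ give

$$\varepsilon+\|v\|_\infty\to0,\qquad z=t\zeta+o(\tilde E). \tag{4.13}$$

By (B1), there is $c_1>0$ with the following property. If $\tau$ is near $I$ and $|\mu_\tau(\xi)|$ is small, then $|\Phi(\xi)|\ge c_1$ and $\tau\Phi(\xi)<0$.

**Lemma 4.5.** *Let $\tilde\varepsilon$ be small. If $\langle\Phi,v\rangle>0$, then $\Phi\ge c_1$ on $\{v>0\}$ and $|\tau-\tau_-|\le C\varepsilon$. If $\langle\Phi,v\rangle<0$, then $|\tau-\tau_+|\le C\varepsilon$.*

*Proof.* On $\{v>0\}$ we have $|\mu_\tau|=|\lambda|\le\delta$. Hence $\Phi$ has a fixed sign there, and $|\Phi|\ge c_1$. If the sign is positive, then $(\tau-\tau_-)\Phi\le\mu_\tau\le\delta$, while $\tau\ge\tau_--\sigma$. The other case is symmetric. ∎

**Lemma 4.6.** *In a family with $\tilde t\ne0$ and $\tilde z=\tilde t\zeta+o(\tilde t)$,*

$$\frac t{\tilde t}=1-\frac{Q(\tau)}{Q(\tilde\tau)}+o(1),\qquad Q(\tau)=\max\{\tfrac12Q(\tilde\tau),Q_-\}+o(1).$$

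*Proof.* The first formula is (4.8). The second is trivial if $B_0=0$. For $B_0>0$, pass to a subsequence along which $Q(\tilde\tau)\to\tilde Q$ and $Q(\tau)\to\bar Q$. Both limits lie in $[Q_-,Q_+]$. By (4.7),

$$\langle\Phi,v\rangle/\tilde t^{\,2}\to B_0(\bar Q/\tilde Q-\tfrac12).$$

If $\bar Q<\tilde Q/2$, Lemma 4.5 gives $\bar Q=Q_+$, which is impossible. If $\bar Q>\tilde Q/2$, it gives $\bar Q=Q_-$. ∎

*Proof of Theorem 4.1.* We first show that $E_n=o(E_0)$ as $\varepsilon_0\to0$. Otherwise there is a sequence of runs with $E_n\ge cE_0>0$. By (4.6), $E_j\asymp E_0$ for $j\le n$. By (4.13), $z^j=t_j\zeta+o(t_j)$ for $1\le j\le n$. Lemma 4.6 gives $Q(\tau_{n-1})\to Q_-$ and then $t_n=o(t_{n-1})$, a contradiction.

It remains to control $\varepsilon_k$. By (4.6) and (4.12),

$$\varepsilon_{j+1}\le C(\|z^j\|_\infty+\varepsilon_j^2)+\Lambda(E_0),\qquad 0\le j\le n. \tag{4.14}$$

Call a quantity *negligible* if it is at most $C\varepsilon_0^2+\Lambda(E_0)$. In the first $n+1$ steps, $\varepsilon_j^2$, $\sigma_j$ and $\Xi$ are negligible.

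Consider the term $D|\Phi||z^1|$ in (4.11) for the step $w^1\mapsto w^2$, at a point where $v^2>0$. If $v^1=0$ there, then $|z^1|$ is negligible by Lemma 4.4. If $v^1>0$, then $\mu^1=\mu^2=0$, so

$$D|\Phi||z^1|=|\lambda^1-\lambda^2||z^1|\le(\varepsilon_1+\varepsilon_2)\varepsilon_1.$$

Hence $\|v^2\|_\infty$ and $\|z^2\|_\infty$ are negligible. By (4.14), so is $\varepsilon_j$ for $3\le j\le n+1$.

For $\varepsilon_0\le\bar\varepsilon$, with $\bar\varepsilon$ small, we have thus shown

$$E_{n+1}\le\tfrac12E_0,\qquad\varepsilon_{n+1}\le\tfrac12\varepsilon_0+\Lambda(E_0).$$

Choose $\bar E>0$ with $\Lambda(\bar E)\le\bar\varepsilon/2$. The set $\{\varepsilon\le\bar\varepsilon,\ E\le\bar E\}$ is invariant under blocks of $n+1$ steps, and $\varepsilon\to0$ along these blocks. By (4.14), $\varepsilon_k\to0$ along the whole sequence. The first part of the proof now gives the rate. ∎

## 5. EXACT ORDERS OF CONVERGENCE

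Set $\mu_\pm=\mu_{\tau_\pm}$, $w_-=(x^*,\ell_{\tau_-})$, and

$$\kappa=\frac{N-1}2,\qquad\beta=\frac2{1+\kappa}=\frac4{N+1},\qquad e=\delta+|\tau-\tau_-|.$$

Then $e\asymp\|w-w_-\|_\infty$.

**Assumption.**

- **(B4)** $B_0>0$, and the surface measure of $\{\mu_\pm\le a\}$ is comparable to $a^\kappa$ as $a\downarrow0$.

The first condition is the usual nondegeneracy of a fold. The second holds if $\Gamma$ and $\mu_\pm$ are $C^2$ and the zeros of $\mu_\pm$ are nondegenerate minima.

**Theorem 5.1.** *Assume (B1)–(B4) and $\operatorname{ess\,inf}_\Gamma g_{uu}(x^*)>0$. For every $\vartheta>0$ there is $\bar\Delta>0$ with the following property. Suppose that $\Delta=\|w^0-w^*\|_\infty\in(0,\bar\Delta)$ and*

$$|B(z^0,z^0)|\ge\vartheta\Delta^2,\qquad|B(z^0,\zeta)|\ge\vartheta\Delta. \tag{5.1}$$

*Then every SQP sequence starting at $w^0$ converges to $w_-$, and as $k\to\infty$,*

$$\|x^k-x^*\|_\infty\asymp e_k>0,\qquad e_{k+1}\asymp e_k^{(N+3)/(N+1)}.$$

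Since $B_0\ne0$, the cones (5.1) exhaust an open dense set of directions as $\vartheta\downarrow0$. The limit is $w_-\ne w^*$, however small $\Delta$ is.

**Theorem 5.2.** *Assume (B1)–(B4) and $g=u+g_0(\xi,y)$. There is an open set $\mathcal U\subset W$ with $w_-\in\overline{\mathcal U}$ such that every SQP sequence starting in $\mathcal U$ converges to $w_-$. As $k\to\infty$,*

$$\|x^k-x^*\|_\infty\asymp e_k>0,\qquad e_{k+1}\asymp e_ke_{k-1}^\beta\asymp e_k^{q_N},\qquad q_N=\tfrac12\big(1+\sqrt{1+4\beta}\big).$$

For $N=3$, this is the error recursion of the secant method. Both theorems rest on a description of the slack. For a step, put

$$h=\|v\|_1^{1/(1+\kappa)},\qquad\omega=\tilde\delta(D+\tilde\delta).$$

**Lemma 5.3.** *Under (B1)–(B4), the following hold in every family.*

(a) *$\varepsilon+\|v\|_\infty=O(h+\omega)$. If $\langle\Phi,v\rangle>0$, then also $e=O(h+\omega)$.*

(b) *If $\langle\Phi,v\rangle>0$ and $\omega=o(h)$, then*

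$$e\asymp\sigma\asymp\|z\|_\infty\asymp h,\qquad\|v\|_q\asymp h^{1+\kappa/q}\quad(1\le q\le\infty).$$

*Eventually $\tau_--\tau>c_2e$, where $c_2\in(0,1)$ depends only on the data.*

(c) *If $\langle\Phi,v\rangle>0$ and $\tilde e^2=o(h)$, then $\omega=o(h)$.*

*Proof.* We have $\|v\|_3\le h^{\kappa/3}h^{1/3}\|v\|_\infty^{2/3}=o(h+\|v\|_\infty)$. Thus (4.8), (4.11) and (4.12) give

$$\delta+\|v\|_\infty\le C(\sigma+\omega),\qquad\Xi+\|\theta\|_\infty\le C\omega+o(h+\sigma). \tag{5.2}$$

Suppose that $\tau=\tau_--\sigma$ with $\sigma>0$ and $\|\theta\|_\infty\le c_1\sigma/2$. Then $H_{uu}v=\max\{0,\theta+\sigma\Phi-\mu_-\}$, and so

$$c\,\sigma\chi_{\{\mu_-\le c_1\sigma/4\}}\le v\le C\sigma\chi_{\{\mu_-\le C\sigma\}}. \tag{5.3}$$

By (B4), $\sigma\asymp h$. The same holds at $\tau_+$. In all cases, therefore, $\sigma\le C(h+\|\theta\|_\infty)$. With (5.2) and Lemma 4.5, this proves (a).

In case (b), (5.2) and (a) give $\Xi+\|\theta\|_\infty=o(h)$. On $\{v>0\}$ we have $\Phi>0$, and hence $\mu_\tau\ge\mu_--C\sigma$. By (4.11), both $v$ and $\mu_-$ are at most $C(\sigma+\|\theta\|_\infty)$ on that set. Thus $h\le C(\sigma+\|\theta\|_\infty)$, so $\sigma\asymp h$ and (5.3) applies. The remaining assertions follow from (5.2) and $\|z+(0,v)\|_\infty\le C\Xi$.

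For (c), use $D\le\tilde e+e$ and (a) to obtain $\omega\le2\tilde e^2+o(h+\omega)$. ∎

**Lemma 5.4.** *In a family with $\tilde\tau\to\tau_-$ and $B(\tilde z,\tilde z)\asymp\tilde E^2>0$, we have $\langle\Phi,v\rangle\asymp h^{1+\kappa}\asymp\tilde E^2$.*

*Proof.* Inserting (4.13) and (4.8) into (4.7) gives

$$\langle\Phi,v\rangle=\tfrac12B(\tilde z,\tilde z)+(\tau-\tilde\tau)\frac{B(\tilde z,\zeta)^2}{Q(\tilde\tau)}+o(\tilde E^2).$$

Here $\tau-\tilde\tau\ge-o(1)$, because $\sigma\to0$. Lemma 4.5 gives the comparison with $\|v\|_1$. ∎

*Proof of Theorem 5.1.* Call a sequence of points *regular* if

$$e\to0,\qquad B(z,z)\asymp E^2>0,\qquad e^{1+\kappa}=o(E).$$

*Step 1: An invariant region.* Consider a family with regular $\tilde w$. Lemma 5.4 gives $h\asymp\tilde E^\beta$, so $\tilde e^2=o(h)$. By Lemma 5.3,

$$e\asymp h,\qquad \|v\|_2\asymp h^{1/2}\tilde E,\qquad \|v\|_{3/2}=o(\|v\|_2).$$

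By (4.8),

$$|t|+\tilde\delta\tilde E=O\big((\tilde e+e)\tilde E\big)=o(\|v\|_2).$$

Thus (4.9) gives $z=-(0,v)+o(\|v\|_2)$. Put $c_3=\frac12c_1\operatorname{ess\,inf}g_{uu}(x^*)$. Since $\Phi\ge c_1$ on $\{v>0\}$, eventually

$$e^{1+\kappa}\asymp\tilde E^2,\qquad E^2\asymp e^{2+\kappa},\qquad\|z\|_\infty\asymp e,\qquad B(z,z)\ge c_3E^2. \tag{5.4}$$

Define

$$\mathcal R=\big\{0<e\le\bar e,\quad B(z,z)\ge c_3E^2,\quad e^{2+3\kappa/2}\le E^2\le e^{2+\kappa/2}\big\}.$$

Every sequence in $\mathcal R$ with $e\to0$ is regular. For small $\bar e$, therefore, each step from $\mathcal R$ satisfies (5.4) with uniform constants. It also satisfies $e\le\tilde e/2$, because $2+\kappa/2>1+\kappa$, and it ends in $\mathcal R$. For an SQP sequence that enters $\mathcal R$, we conclude that

$$e_{k+1}^{1+\kappa}\asymp E_k^2\asymp e_k^{2+\kappa}.$$

This is the asserted order.

*Step 2: Reaching $\tau_-$.* Suppose there is a sequence of runs satisfying (5.1), with $\Delta\to0$, that never enter $\mathcal R$. We pass to subsequences freely. Since $\beta\ge1$, Lemma 5.3(a) and (4.6) give $\delta_i=O(\Delta)$ for each fixed $i$.

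We claim that $|t_1|\asymp\Delta$. Otherwise $z^1=o(\Delta)$ along a subsequence, and (4.7) and (5.1) give $\langle\Phi,v^1\rangle\ne0$. Then $\tau_1$ approaches an endpoint of $I$, whereas $\tau_0\to0$. Now (4.8) and (5.1) give $|t_1|\ge c\Delta$, a contradiction.

We may assume that $\tau_1,\dots,\tau_{n-1}$ converge. As long as $\lim\tau_i>\tau_-$, Lemma 4.6 and (4.13) give $|t_{i+1}|\asymp|t_i|$. Hence, for some $1\le j\le n-1$,

$$\tau_j\to\tau_-,\qquad|t_j|\asymp\Delta,\qquad z^j=t_j\zeta+o(\Delta).$$

*Step 3: Entering $\mathcal R$.* Consider the step from $\tilde w=w^j$. Lemma 5.4 gives $\langle\Phi,v\rangle>0$ and $h\asymp\Delta^\beta$, so $\Delta^2=o(h)$. By (4.8), $D\Delta=O(|t|+\Delta^2)$, and hence $\omega=O(t)+o(h)$. Along a subsequence, one of two cases occurs.

If $h=O(t)$, Lemma 5.3(a) gives $e+\|v\|_\infty=O(t)$. Then $\|v\|_2^2\le\|v\|_\infty h^{1+\kappa}=o(t^2)$, and (4.9) gives $z=t\zeta+o(t)$. Thus $w$ is regular.

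If $t=o(h)$, Lemma 5.3(b) applies and $\|v\|_2\asymp h^{1/2}\Delta$. By (4.9), $z=t\zeta-(0,v)+o(\|v\|_2)$. Since $\|v\|_1=o(\|v\|_2)$, the cross terms are of lower order, and

$$B(z,z)\asymp E^2\asymp t^2+\|v\|_2^2\ge c\,e^{2+\kappa}.$$

Again $w$ is regular.

In both cases (5.4) shows that eventually $w^{j+2}\in\mathcal R$, a contradiction. ∎

*Proof of Theorem 5.2.* Let $\mathcal U$ consist of the points with $0<e<\bar e$ and

$$e^{19/10}<|t|^\beta<e^{3/2},\qquad|\tau-\tau_-|>c_2e, \tag{5.5}$$

$$\|z_y-t\Phi\|_2<e^{1/100}|t|,\qquad(E+\|\rho\|_2)^2<e^{101/100}|t|. \tag{5.6}$$

This set is open. For all small $a>0$, it contains $(x^*+t\zeta,\ \ell_{\tau_-+a})$ with $t^\beta=a^{17/10}$.

Consider a family with $\tilde w\in\mathcal U$ and $\tilde e\to0$. Since $1\le\beta\le4/3$, we have $\tilde e^2\le|\tilde t|\le\tilde e^{9/8}$.

The map $G$ is now nonlinear only in $y$. Thus $B$ and the formula for $r$ in (4.3) involve only the state components. In particular, the error term in (4.7) is $O\big(\tilde\delta\|\tilde z_y\|_2(\|\tilde z_y\|_2+\|z_y\|_2)\big)$. From (4.8) and (5.6),

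$$Q(\tilde\tau)\,t=(\tilde\tau-\tau)(B_0+o(1))\,\tilde t+o(\tilde e\tilde t). \tag{5.7}$$

Hence $t/\tilde t$ is bounded, and $t/\tilde t\le o(1)$. Since $v$ and $r$ are uniformly bounded, (4.4) and Lemma 3.4 give

$$\|z_y-t\Phi\|_2\le C_q(\|v\|_1+\|r\|_1)^{1/q}\qquad(q>1). \tag{5.8}$$

The expression in parentheses is $O(\tilde E^2)=O(|\tilde t|^{3/2})$. Taking $q<3/2$ gives $z_y=t\Phi+o(\tilde t)$. Therefore

$$\langle\Phi,v\rangle=B_0\tilde t\,(\tfrac12\tilde t-t)+o(\tilde t^{\,2})\asymp\tilde t^{\,2}.$$

By Lemma 4.5, $h\asymp|\tilde t|^\beta$. By (5.5), $\tilde e^2=o(h)$ and $h=o(\tilde e)$. Lemma 5.3 applies, and the second condition in (5.5) then gives $D\asymp\tilde e$. With (5.7), we arrive at

$$\|z\|_\infty\asymp e\asymp|\tilde t|^\beta,\qquad|t|\asymp\tilde e\,|\tilde t|. \tag{5.9}$$

We check that eventually $w\in\mathcal U$. Write $|\tilde t|^\beta=\tilde e^{\,l}$ with $3/2<l<19/10$. By (5.9),

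$$\frac{\log|t|^\beta}{\log e}=1+\frac\beta l+o(1),\qquad\frac32<\frac{29}{19}\le1+\frac\beta l\le\frac{17}9<\frac{19}{10}.$$

This gives the first condition in (5.5). The second follows from Lemma 5.3(b).

We now know that $\|v\|_1+\|r\|_1=O(\tilde t^{\,2})$, and eventually $\tilde e\le e^{1/2}$. With $2/q=1.96$, estimate (5.8) gives

$$\|z_y-t\Phi\|_2=O(\tilde e^{1.08}|\tilde t|)=O(e^{0.04}|t|).$$

By (4.9) and (4.10),

$$(E+\|\rho\|_2)^2=O(t^2+\|v\|_2^2+\tilde e^2\tilde E^2)=O(t^2+e\tilde t^{\,2}+\tilde e^3|\tilde t|).$$

After division by $e|t|$, the right side is

$$O\big(|t|/e+|\tilde t|/\tilde e+\tilde e^2/e\big)=O\big(e^{1/8}+\tilde e^{1/8}+\tilde e^{1/10}\big)=O(e^{1/20}).$$

Thus (5.6) holds as well.

For small $\bar e$, the set $\mathcal U$ is therefore invariant, $e_{k+1}\le e_k/2$, and (5.9) holds uniformly. Hence

$$e_{k+1}\asymp|t_k|^\beta\asymp e_{k-1}^\beta|t_{k-1}|^\beta\asymp e_{k-1}^\beta e_k.$$

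Since $q_N(q_N-1)=\beta$, the numbers $L_k=\log e_{k+1}-q_N\log e_k$ satisfy $L_k=(1-q_N)L_{k-1}+O(1)$. They are bounded because $1<q_N<2$. ∎

**Remark 5.5.** Both theorems also hold with $\|w^k-w_-\|_W$ in place of $e_k$. Indeed, the inverse of $A+d_y(y^*)$ maps $L^\infty$ boundedly into $W^{1,\bar p}(\Omega)$ [4, Lemma 2.4]. Applied to (4.1) and (4.2), this gives $\|w-w_-\|_W\le C(e+\omega)$, and $\omega=o(e)$ along the sequences in question.

## 6. AN EXAMPLE

Let $\Omega$ be the unit ball, and let $\mathcal D$ be the Dirichlet-to-Neumann map of $-\Delta+1$. Its eigenfunctions are the spherical harmonics, with eigenvalues increasing strictly in the degree. One eigenspace is spanned by $\xi_1,\dots,\xi_N$.

The matrix $\big(\int_\Gamma\xi_1^2\xi_i\xi_j\,ds\big)_{i,j}$ is diagonal, and its first entry is three times each of the others. By first-order perturbation theory, $\mathcal D+a\xi_1^2$ has a simple eigenvalue $\lambda_a$ for small $a>0$, whose eigenfunction tends to a positive multiple of $\xi_1$ as $a\to0$. By elliptic regularity, the convergence holds in $C^2(\Gamma)$.

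Fix a small $a$ and put $\gamma=a\xi_1^2-\lambda_a$. For $\varsigma\in\{0,\frac12\}$, consider

$$\begin{aligned}
&\text{Minimize}&&\int_\Gamma\big(\tfrac12u^2-u-\gamma y\big)\,ds\\
&\text{subject to}&&-\Delta y+y=0\ \text{ in }\Omega,\qquad\partial_ny=u\ \text{ on }\Gamma,\\
&\text{and}&&u+\gamma y+(1+\xi_1)y^2+\varsigma\big(\sqrt{1+u^2}-1\big)\le0\ \text{ on }\Gamma.
\end{aligned}$$

This problem is convex and satisfies (A1)–(A4). The point $y^*=u^*=p^*=0$, $\mu^*=1$ satisfies (3.1) and (B1). The kernel of $T$ is spanned by the extension $\Phi$ of the eigenfunction above. It changes sign on $\Gamma$, so (B2) holds by Lemma 3.3. For $\tau\in I$,

$$H_\tau(z,z)=\int_\Gamma \Big(z_u^2+\mu_\tau\big(2(1+\xi_1)z_y^2+\varsigma z_u^2\big)\Big)\,ds\ge\|z_u\|_2^2,$$

which gives (B3). Furthermore,

$$B_0=\int_\Gamma\Phi^3\big(2(1+\xi_1)+\varsigma\gamma^2\big)\,ds$$

tends to a positive multiple of $\int_\Gamma\xi_1^4\,ds$ as $a\to0$. Each of the functions $\mu_-=1-\Phi/\max_\Gamma\Phi$ and $\mu_+=1-\Phi/\min_\Gamma\Phi$ has a single, nondegenerate zero. Hence (B4) holds.

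The example satisfies every hypothesis of Theorem 3.1 except (A6b), which fails for every level $\sigma_1$. For $\varsigma=\frac12$, Theorem 5.1 gives the orders $5/3$ and $3/2$ from the starting points described there. For $\varsigma=0$, Theorem 5.2 gives the orders $(3+\sqrt{57})/6$ and $(1+\sqrt5)/2$ on $\mathcal U$. In particular, (A6b) cannot be removed from Theorem 3.1 in general.

## APPENDIX A. PROOF OF LEMMA 4.2

Eliminate the state from (QP). For small $\tilde\varepsilon$, (B3) shows that the reduced objective is strongly convex on $L^2(\Gamma)$, and that $\mathcal L_{uu}(\tilde w)\ge\alpha/2$.

The constraint has the form $Ku\le k$, where $K$ is multiplication by $g_u(\tilde x)$ plus a compact operator. The range of $K$ is closed and has finite codimension, so $\operatorname{ran}K+L^\infty(\Gamma)=L^2(\Gamma)$. By (A5) and continuity, $K\hat z_u$ is uniformly negative. Consequently

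$$\operatorname{ran}K+\{v\in L^2(\Gamma):v\ge0\}=L^2(\Gamma).$$

Thus (QP) is feasible and has a unique minimizer. The displayed identity also implies the constraint qualification of Zowe and Kurcyusz [13]. Hence there is a multiplier $\mu\in L^2(\Gamma)$ with adjoint state $p\in H^1(\Omega)$.

Where the constraint is active, $|u|\le C(1+|y|)$. Elsewhere $\mu=0$, and the gradient equation gives $|u|\le C(1+|y|+|p|)$. Using the gradient equation once more, we obtain $|u|+|\mu|\le C(1+|y|+|p|)$ on $\Gamma$. It follows that $u,\mu\in L^4$. Lemma 2.1(i), applied to $y-y^*$ and $p$, shows that $y$ and $p$ are bounded, and therefore so are $u$ and $\mu$. Finally, $y,p\in W^{1,\bar p}(\Omega)$ by [4, Lemma 2.4]. ∎
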